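# The Price of Sufficient Decrease in Differentially Private Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lee proposed choosing the step size of private gradient descent by Armijo line search, and raising the privacy budget when the search fails. We determine how accurate such methods can be on smooth convex losses. The methods we study step along an average of Gaussian-perturbed gradients taken at the current iterate, with arbitrary adaptive budgets and step sizes.

Let $n_0$ be the order of the sample size with which fixed-step noisy gradient descent reaches a small excess risk $\gamma$. Let $\kappa=LR^2/\gamma$, for smoothness $L$ and radius $R$, and let $\alpha$ be the Armijo constant. We show that satisfying the Armijo condition requires $\Omega(n_0\sqrt{\log\kappa+\alpha\kappa})$ examples, provided that the number of gradient evaluations is at most a small multiple of the dimension. This holds even if the line search costs no privacy.

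For the classical Armijo condition and every $\alpha\in[0,1/2]$, an entropy argument gives a matching upper bound once the dimension exceeds a polynomial in the problem parameters. In that regime, merely never increasing the loss costs a factor $\Theta(\sqrt{\log\kappa})$. For Chen and Lee's form of the condition with fixed $\alpha\in(0,1/2]$, the order $n_0\sqrt\kappa$ is tight already in dimension logarithmic in $\kappa$, under a much weaker limit on evaluations. The error then decays as $n^{-2/3}$ instead of $n^{-1}$.

## 1 Introduction

Our subject is the private minimization of an empirical risk
$$F(w)=\frac1n\sum_{i=1}^n f(w;d_i),\qquad w\in\mathbb R^p .$$
Each loss is convex, $G$-Lipschitz and $L$-smooth, and a minimizer lies within distance $R$ of the starting point. For a target excess risk $\gamma$ and a concentrated privacy budget $\rho$, put
$$n_0=\frac{GR}{\gamma}\sqrt{\frac p\rho},\qquad \kappa=\frac{LR^2}{\gamma}.$$
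Noisy gradient descent with a tuned fixed step and iterate averaging reaches expected excess risk $\gamma$ with $O(n_0)$ examples. This is the minimax order for Lipschitz convex losses on a ball [3].

To avoid the tuning, the algorithm DP-BLSGD of Chen and Lee [1] accepts a step $w_{t+1}=w_t-\eta_t\tilde g_t$ along a noisy gradient only after a private test of the Armijo condition [2],
$$F(w_{t+1})\le F(w_t)-\alpha\eta_t\|\tilde g_t\|^2 .$$
When no step passes, it averages in another gradient and may raise its budgets. Their paper analyzes privacy and evaluates accuracy by experiment.

One could try to improve the test, the backtracking rule or the budget rule. We ask how much all such improvements can achieve together, and find that the sufficient decrease condition is itself the obstacle. For small $\gamma$, we prove the following.

- **A lower bound (Theorem 1).** A method of this form that makes at most $cp$ gradient calls needs $\Omega(n_0\sqrt{\log\kappa+\alpha\kappa})$ examples. It may know $F$ exactly when choosing its steps and budgets, and it may violate the condition by a small total amount.
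- **A matching algorithm (Theorem 2).** For the classical Armijo condition, every $\alpha\in[0,1/2]$ and polynomially large $p$, a private algorithm attains this order on every instance. It keeps the step size fixed and backtracks on the noise level.
- **Low dimension (Theorem 3).** For the condition displayed above with fixed $\alpha\in(0,1/2]$, the answer is $\Theta(n_0\sqrt\kappa)$ whenever $p\ge C\log\kappa$. This lower bound allows $e^{cp}$ rounds with $cp$ calls in each.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the bounds, Section 5 applies them to DP-BLSGD and related settings, and Section 6 concludes.

## 2 Related Work

Lee and Kifer [4] combined private step selection with adaptive budgets and gradient averaging, and [1] introduced the Armijo test. The closest later analysis is that of Gao and Wright [5], who prove sample complexity upper bounds for private line search on nonconvex losses. The general lower bound of [3] stops at order $n_0$. Menart and Nikolov [6] bound the running time of methods that use private gradient oracles. We know of no earlier lower bound separating private line search from fixed-step descent.

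Without privacy, line search with adaptive sampling is usually analyzed by keeping the gradient error below a fraction of the gradient norm [7, 8, 9]; see [10] for a survey. The easy upper bound in Theorem 3 is this standard argument. Jin, Scheinberg and Xie [11] bound the total sample cost and show that it is essentially optimal for nonconvex problems. Our convex lower bound assumes no condition on the gradient error. The recent paper [12] proves sample lower bounds for step schedules drawn before the instance is seen. It also uses Cauchy–Schwarz to handle arbitrary batch allocations. Our steps may depend on both the instance and the noise.

Our upper bound draws on the analysis of Langevin dynamics. The dissipation of free energy goes back to [13], and its use together with convexity appears in [14]. Lemma 4 adapts the interpolation argument of Vempala and Wibisono [15]. What we add is its use to bound the privacy cost of a noise level chosen by a descent test. Refining one Gaussian estimate until it is accurate enough is the technique of [4, 16].

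## 3 Preliminaries

The size $n$ is public. Two datasets are neighbors if one is obtained from the other by replacing one loss with the zero function. This gives the noise calibration of [1].

An *instance* is a dataset satisfying the assumptions of Section 1, with minimizer $w^*$. Convexity and smoothness give
$$\langle\nabla F(w),w-w^*\rangle\ge F(w)-F(w^*)+\frac{\|\nabla F(w)\|^2}{2L}.\tag{1}$$
Logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 1 (zCDP [17]).** A mechanism is $\rho$-zCDP if, for all $a>1$, the Rényi divergence of order $a$ between its outputs on neighboring datasets is at most $a\rho$.

**Lemma 1 (Gaussian mechanism and composition [17, 18]).** Adding $\mathcal N(0,\frac{\Delta^2}{2\rho'}I)$ to a query of $L_2$ sensitivity $\Delta$ is $\rho'$-zCDP. A sequence of such mechanisms is $\rho$-zCDP if its adaptively chosen budgets always sum to at most $\rho$.

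**Lemma 2 (Gaussian concentration [19]).** Let $u\ge0$.

1. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/(2\ell^2)}$.
2. For $m_1\ge m_2$, the least singular value of a standard Gaussian $m_1\times m_2$ matrix is below $\sqrt{m_1}-\sqrt{m_2}-u$ with probability at most $e^{-u^2/2}$.

A *gradient call* at $w$ with budget $\rho'$ returns $\nabla F(w)+\sigma z$, where $z\sim\mathcal N(0,I/p)$ is fresh and $\sigma^2=pG^2/(2n^2\rho')$. We call $\sigma^{-2}$ its *precision*. The budgets of a sequence of calls sum to at most $\rho$ exactly when
$$\sum_j\sigma_j^{-2}\le 2\,(n/n_0)^2(R/\gamma)^2.\tag{2}$$

**Definition 2 (Method).** In round $t$, a *method with budget $\rho$* makes one or more gradient calls at $w_t$. It forms a convex combination $\tilde g_t$ of that round's answers, chooses $\eta_t\ge0$, and sets $w_{t+1}=w_t-\eta_t\tilde g_t$. Its calls must satisfy (2). Every choice may depend on the dataset and on all earlier answers. A run *succeeds* if some point in the convex hull of its iterates has excess risk at most $\gamma$.

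Only gradient calls are charged in this definition, which strengthens the lower bounds. Our algorithms pay for every access to the data.

**Definition 3 (Armijo run).** A run is *$\alpha$-Armijo with slack $\zeta$* if there are $\zeta_t\ge0$ with $\sum_t\zeta_t\le\zeta$ and
$$F(w_{t+1})\le F(w_t)-\alpha\eta_tM_t+\zeta_t\quad\text{for all }t.$$
We consider three forms:

- the *classical form*, $M_t=|\langle\nabla F(w_t),\tilde g_t\rangle|$;
- the *noisy-norm form* of [1], $M_t=\|\tilde g_t\|^2$;
- the *true-norm form*, $M_t=\|\nabla F(w_t)\|^2$.

When $\alpha=\zeta=0$, all three say that the loss never increases.

## 4 Bounds and Algorithms

The proofs are in the appendices.

### 4.1 A Lower Bound for Every Armijo Constant

Let $H_{\mu,g}$ be the Huber function, equal to $\mu r^2/2$ for $|r|\le g/\mu$ and to $g|r|-g^2/(2\mu)$ otherwise. Write $w=(x,y)\in\mathbb R\times\mathbb R^{p-1}$ and set $s=5\gamma/R$. In the *valley instance*, $w_0=0$ and every example has the loss
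$$F(x,y)=H_{2s/R,\,s}(x-R)+H_{L,\,G/2}(\|y\|).$$
We use it when
$$\kappa\ge625\qquad\text{and}\qquad\gamma\le G^2/(40L).\tag{3}$$
Then $2s/R\le L$ and $s\le G/2$, so it is a valid instance.

**Theorem 1.** Assume (3), and let $\alpha\in[0,1)$ and
$$n\le c\,n_0\sqrt{\log\kappa+\alpha\kappa}.$$
On the valley instance, run any method with budget $\rho$ that makes at most $cp$ gradient calls. The probability that the run both succeeds and is $\alpha$-Armijo with slack $\gamma/\sqrt\kappa$, in any of the three forms, is at most $2e^{-cp}$.

To see why, measure time by $\tau=\sum_t\eta_t$. The floor of the valley has slope $s$, so crossing it takes time of order $\kappa/L$. Noise holds the iterate at a height of order $\eta\sigma^2$ above the floor, and the precision spent per unit time is the reciprocal of this height.

Fixed-step descent saves budget by climbing at once to a height of order $\gamma$. A monotone method can climb only as much as it has descended along the floor, which is $s^2\tau$. Integrating $1/(s^2\tau)$ gives the logarithm. For $\alpha>0$ the height is also limited to about $s^2/(\alpha L)$, because a larger gradient demands a larger decrease. This gives the term $\alpha\kappa$.

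Some limit on calls is needed under Definition 2. With many more than $p$ nearly free calls in one round, a method that knows $F$ can choose weights that cancel the noise.

### 4.2 Backtracking on the Noise Level

Algorithm 1 stops refining its gradient as soon as a step passes the test. We state it in units where $L=R=1$, and decrease $\gamma$ slightly so that $\kappa=1/\gamma$ is an integer.

> **Algorithm 1: Noise backtracking**
>
> Set $\eta=1/\kappa$, $\ \mu=1/(400\kappa^2)$, $\ K=100\kappa$ and $N=2\kappa^2$. Set $\sigma_k^2=2k\mu/\eta$ for $1\le k\le K$, and $\sigma_{K+1}=\infty$.
>
> In each round $t=0,\dots,N-1$, try the levels $k=K,K-1,\dots,1$ in turn:
>
> 1. Make a gradient call at $w_t$ of precision $\sigma_k^{-2}-\sigma_{k+1}^{-2}$. If this would take the total gradient budget above $\rho/2$, output $w_t$ instead.
> 2. Let $\tilde g$ be the precision-weighted average of this round's answers.
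> 3. Let $Q=F(w_t)-F(w_t-\eta\tilde g)-\alpha\eta\langle\nabla F(w_t),\tilde g\rangle$.
> 4. Draw $\hat Q\sim\mathcal N(Q,\Delta^2NK/\rho)$, where $\Delta=2G\eta\|\tilde g\|/n$.
> 5. If $\hat Q\ge2\eta\mu$, set $w_{t+1}=w_t-\eta\tilde g$ and end the round.
>
> If no level passes, output $w_t$. After the last round, output $w_N$.

**Theorem 2.** Let $\alpha\in[0,1/2]$ and $\kappa\ge2$. Algorithm 1 is $\rho$-zCDP and makes $O(\kappa^3)$ gradient calls. Suppose that
$$p\ge C\Big(1+\frac G{LR}\Big)^2\kappa^9\qquad\text{and}\qquad n\ge C\,n_0\sqrt{\log\kappa+\alpha\kappa}.$$
Then on every instance, with probability at least $1-e^{-\kappa}$, the run is $\alpha$-Armijo in the classical form with no slack, and its output has excess risk at most $\gamma$.

In these dimensions Algorithm 1 obeys the call limit of Theorem 1. Under (3), the two theorems therefore match up to absolute constants, uniformly over $\alpha\in[0,1/2]$.

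The difficulty in Theorem 2 is that a general convex loss might force the noise level down many times. We show that an expensive round must raise the entropy of the iterate, up to a loss controlled by $\alpha$ and $\eta$. The entropy per coordinate is confined to an interval of length $O(\log\kappa)$, which bounds the total expense.

### 4.3 A Fixed Armijo Constant

For the form tested by DP-BLSGD, the polynomial gap does not need high dimension.

**Theorem 3.** Consider the noisy-norm form with $\alpha\in(0,1/2]$, and assume (3).

(a) Let $n\le c\,n_0\sqrt{\alpha^3\kappa}$. On the valley instance, run any method with budget $\rho$ that has at most $e^{cp}$ rounds and at most $cp$ calls per round. The probability that the run both succeeds and is $\alpha$-Armijo with slack $\gamma$ is at most $2e^{-cp}$.

(b) Let $n\ge20\,n_0\sqrt\kappa$. Some $\rho$-zCDP method uses at most $3\kappa$ rounds of one call each and has the following guarantee. On every instance, with probability at least $1-3\kappa e^{-p/2}$, its run succeeds and is $\alpha$-Armijo with no slack.

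For fixed $\alpha,G,L,R$ and $p\ge C\log\kappa$, the best error in this class thus has order $(\sqrt p/(n\sqrt\rho))^{2/3}$. Fixed-step descent achieves order $\sqrt p/(n\sqrt\rho)$.

## 5 Consequences

### 5.1 DP-BLSGD

Subsampling and a noisy test do not remove the obstacle.

**Corollary 1.** Assume (3), and put $\rho=\epsilon^2/\log(1/\delta)$. Run DP-BLSGD [1, Algorithm 2] from $w_0=0$ on the valley instance, with its total charges kept within an $(\epsilon,\delta)$ budget by its accountant. Take $C_{grad}=G$ and $C_{obj}\ge5\gamma$, and normalize the tested objective as a minibatch average. Fix all hyperparameters, otherwise arbitrarily, and let $p\to\infty$ with $n=\lfloor c\,n_0\sqrt{\log\kappa+\alpha\kappa}\rfloor$. Then the probability of reaching excess risk $\gamma$ tends to zero.

The neural network variant in [1] takes a step even after a failed search, so the corollary does not cover it.

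### 5.2 Adaptive Clipping

For full-batch gradients and the classical form, Theorem 1 also holds with adaptive clipping thresholds. Take $n$ even and add a coordinate $w'$. Add $Gw'/2$ to half of the losses and $-Gw'/2$ to the rest. This leaves $F$ unchanged, and at each point all per-example gradients have a common norm $\ell\in[G/2,G]$.

Clipping at $C'$ multiplies the mean gradient by $\lambda=\min\{1,C'/\ell\}$ and the calibrated noise by $C'/G\ge\lambda/2$. In the original coordinates, the answer is therefore a positive multiple of an ordinary call with at most four times the budget. Positive multiples can be absorbed into the weights and the step size without changing the classical condition.

### 5.3 Other Settings

If the losses are only required to be Lipschitz, we may take $L=G^2/(40\gamma)$. For $\gamma\le GR/160$, Theorem 1 then requires $\Omega(\sqrt\alpha\,(GR/\gamma)\,n_0)$ examples, under the same limits on calls and slack.

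Without privacy, the mean of $m$ gradients with independent $\mathcal N(0,\sigma_0^2I/p)$ errors is a call of precision $m/\sigma_0^2$. Under those limits again, stochastic line search with adaptive batch sizes needs $\Omega(\sigma_0^2R^2\gamma^{-2}(\log\kappa+\alpha\kappa))$ samples, even with exact function values.

## 6 Conclusions

For descent along freshly perturbed gradients in high dimension, the classical Armijo condition with $\alpha\le1/2$ multiplies the sample complexity by $\Theta(\sqrt{\log\kappa+\alpha\kappa})$. Within the stated limits on calls and slack, no better test or budget rule removes this factor. Algorithm 1 shows that the bound is tight, but it uses $L$ and $R$ and is not intended as a practical method.

Three questions remain open. The dimension required by Theorem 2 is probably much larger than necessary. For the noisy-norm form, our bounds match at $\alpha=0$ and at fixed $\alpha$, but we have not matched them in between. Finally, our lower bounds do not cover momentum, preconditioning or noise correlated across rounds.

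## References

[1] C. Chen and J. Lee. Stochastic adaptive line search for differentially private optimization. arXiv:2008.07978, 2020.

[2] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 1966.

[3] R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.

[4] J. Lee and D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. *KDD*, 2018.

[5] C. Gao and S. J. Wright. Differentially private optimization for smooth nonconvex ERM. arXiv:2302.04972, 2023.

[6] M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

[7] R. Byrd, G. Chin, J. Nocedal and Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.

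[8] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

[9] C. Paquette and K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM J. Optim.*, 2020.

[10] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[11] B. Jin, K. Scheinberg and M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. arXiv:2303.06838, 2023.

[12] The sample cost of long gradient steps. arXiv:2612.50733.

[13] R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

[14] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

[15] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

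[16] J. Whitehouse, Z. S. Wu, A. Ramdas and R. Rogers. Brownian noise reduction: maximizing privacy subject to accuracy constraints. *NeurIPS*, 2022.

[17] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[18] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[19] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix A. Proof of Theorem 1

### A.1 The noise

Before round $t$, fix a plane $E_t$ through the origin containing $e_1$ and $(0,y_t)$. It contains $\nabla_t:=\nabla F(w_t)$. Write
$$\tilde g_t=\nabla_t+\xi_t^\parallel+\xi_t^\perp,\qquad \xi_t^\parallel\in E_t,\quad\xi_t^\perp\perp E_t.$$
Put $b_t=\|\xi_t^\perp\|$, and let $P_t$ be the total precision of round $t$.

**Lemma 3.** Let $c_0=10^{-5}$. If at most $c_0p$ calls are made, then with probability at least $1-2e^{-5c_0p}$ there are $\omega_t\ge0$ such that
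$$b_t^{-2}\le4P_t,\qquad\|\xi_t^\parallel\|\le\omega_tb_t,\qquad\sum_t\omega_t^2\le24^{-2}.\tag{4}$$

*Proof.* We may assume $m=\lfloor c_0p\rfloor\ge1$. Express each noise vector $z_j$ of round $t$ in an orthonormal basis, fixed before the round, whose first two vectors span $E_t$. The coordinate vectors are independent and distributed as $\mathcal N(0,I/p)$. Pad them with independent copies to form a $p\times m$ matrix. Let $A'$ be its first two rows and $A''$ the rest.

Apply Lemma 2(2) with $u=\sqrt p/4$ and Lemma 2(1) to the Frobenius norm. With the stated probability, $A''$ has least singular value at least $1/2$, and $\|A'\|_F\le\sqrt{2c_0}+0.01\le1/48$.

Let $\lambda_j$ be the weights used in round $t$, and put $a_t^2=\sum_j\lambda_j^2\sigma_j^2$. Cauchy–Schwarz gives $a_t^2P_t\ge1$, and the singular value bound gives $b_t\ge a_t/2$. If $A'_t$ consists of that round's columns of $A'$, then $\|\xi_t^\parallel\|\le a_t\|A'_t\|_F$. Take $\omega_t=2\|A'_t\|_F$. ∎

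The rest of the proof is deterministic. Fix a successful Armijo run satisfying (4).

### A.2 Normalization

This subsection uses only that the slack is at most $\gamma$. Since $F(w_0)=3.75\gamma$, every iterate has $F(w_t)\le4.75\gamma<G^2/(8L)$. Hence $y_t$ stays in the quadratic part of its Huber function. Points with $x\le R/2$ have $F\ge1.25\gamma$, while $\min F=0$. Success therefore gives a first index $T$ with $x_T>R/2$.

Measure lengths in units of $s/L$, values in $s^2/L$, gradients in $s$ and step sizes in $1/L$. Then $R/2$ becomes $X=\kappa/10$, and the slack becomes a number $Z\le0.4X$. With $r_t=\|y_t\|$,
$$F(w_t)=\phi(x_t)+r_t^2/2,\qquad\nabla_t=(-1,y_t)\quad(t<T).$$
Here $\phi\ge0$ is convex and equals $1.5X-x$ for $x\le X$.

Summing the Armijo inequalities gives
$$r_t^2\le2Z+2\min\{x_t,1.5X\},\qquad\alpha\sum_{t<T}\eta_tM_t\le2X.\tag{5}$$
Since $X\ge62.5$, we have $1+r_t^2\le4X$ and $1+Z\le X/2$. By (2) and the first part of (4),
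$$\Sigma:=\sum_{t<T}b_t^{-2}\le200\,(n/n_0)^2.\tag{6}$$

### A.3 The total noise

For $t\le T$, define
$$v_j=\eta_jb_j,\qquad V_t=\sum_{j<t}v_j^2,\qquad\tau_t=\sum_{j<t}\eta_j,\qquad u_t=1+Z+\tau_t.$$
The update of $x$ and (4) give $|x_t-\tau_t|\le\sum_{j<t}\omega_jv_j\le\sqrt{V_t}/24$.

Let $\chi_t$ be the $y$-part of $\xi_t^\parallel$. By orthogonality,
$$r_{t+1}^2=\|y_t-\eta_t(y_t+\chi_t)\|^2+v_t^2 .$$
This implies $v_t\le r_{t+1}$, and also
$$r_{t+1}^2\ge r_t^2-2\eta_tr_t^2-2r_t\omega_tv_t+v_t^2\ge r_t^2-2(\eta_t+\omega_t^2)r_t^2+v_t^2/2.$$
Summing,
$$V_t\le2r_t^2+4\sum_{j<t}(\eta_j+\omega_j^2)r_j^2.\tag{7}$$

By (5), $\max_{j\le t}r_j^2\le2u_t+\sqrt{V_t}/12$. So (7) gives
$$V_t\le4u_t\max_{j\le t}r_j^2\le8u_t^2+u_t\sqrt{V_t}/3.$$
Solving this quadratic inequality,
$$V_t\le9u_t^2,\qquad r_t^2\le3u_t.\tag{8}$$
It follows that $X<x_T\le\tau_T+u_T/8\le\frac98\tau_T+X/16$, and hence
$$\tau_T\ge5X/6=\kappa/12.\tag{9}$$

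### A.4 The logarithmic term

Starting from $i=0$, form consecutive blocks $[i,j)$, where $j\le T$ is the first index with $u_j\ge2u_i$. Stop when no such $j$ exists. By Cauchy–Schwarz and (8), each block satisfies
$$\sum_{i\le t<j}b_t^{-2}\ge\frac{(u_j-u_i)^2}{V_j}\ge\frac1{36}.$$
If $u_j\le4u_i$, this is at least $\frac1{50}\log(u_j/u_i)$. If $u_j>4u_i$, then $\eta_{j-1}>u_j/2$. Since $u_i\ge1$, in this case
$$b_{j-1}^{-2}=\frac{\eta_{j-1}^2}{v_{j-1}^2}\ge\frac{u_j^2}{4r_j^2}\ge\frac{u_j}{12}\ge\frac1{50}\log\frac{u_j}{u_i}.$$

Adding the blocks gives $\Sigma\ge\frac1{50}\log(u_T/(2u_0))$. The slack assumption of the theorem means $Z\le\sqrt\kappa/25$, so $u_0\le2\sqrt\kappa/25$. By (9), $u_T/(2u_0)\ge\frac{25}{48}\sqrt\kappa\ge\kappa^{1/4}$. Thus
$$\Sigma\ge(\log\kappa)/200.\tag{10}$$

### A.5 The linear term

Let $\alpha>0$. Since $\nabla_t\in E_t$, all three forms satisfy $M_t\ge\|\nabla_t\|^2-2\|\nabla_t\|\omega_tb_t$. Using (4), (5) and $\|\nabla_t\|\le2\sqrt X$,
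$$\sum_{t<T}\eta_tr_t^2\le\sum_{t<T}\eta_t\|\nabla_t\|^2\le\frac{2X}\alpha+\frac{\sqrt{XV_T}}6.$$
Substituting into (7),
$$V_T\le9X+\frac{8X}\alpha+\frac23\sqrt{XV_T}\le\frac{17X}\alpha+\frac{V_T}2+\frac{2X}9.$$
So $V_T\le35X/\alpha$. Cauchy–Schwarz and (9) give $\Sigma\ge\tau_T^2/V_T\ge\alpha\kappa/510$.

Together with (10), this yields $710\,\Sigma\ge\log\kappa+\alpha\kappa$ for every $\alpha\in[0,1)$. For small enough $c$, this contradicts (6). ∎

## Appendix B. Proof of Theorem 2

We take $L=R=1$, $w^*=0$ and $F(w^*)=0$. Thus $\gamma=\eta=1/\kappa\le1/2$, and $G$ stands for the original $G/(LR)$.

The query $Q$ has sensitivity at most $\Delta$, so each test costs $\rho/(2NK)$. There are at most $NK=200\kappa^3$ tests and as many gradient calls. The gradient calls cost at most $\rho/2$ in total. Lemma 1 gives the privacy claim.

### B.1 An entropy inequality

Let $\operatorname{Ent}$ denote differential entropy, and put
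$$S(W)=\tfrac1p\operatorname{Ent}(W)-\tfrac12\log(2\pi e/p).$$
Then $S(W)\le\frac12\log\mathbb E\|W\|^2$, with equality for centered isotropic Gaussians.

**Lemma 4.** Let $W$ have finite entropy and $\mathbb E\|W\|^2\le1$. Put $\bar F=\mathbb EF(W)$ and $\Gamma=\mathbb E\|\nabla F(W)\|^2$, and let $0<\theta\le\bar F$. Let
$$W'=W-\eta\nabla F(W)+\sqrt{2\eta\theta}\,z,$$
where $z\sim\mathcal N(0,I/p)$ is independent of $W$. Then
$$\theta\,[S(W')-S(W)]\ge\mathbb EF(W')-\bar F+\frac\eta2(\bar F-\theta)^2-\frac{\eta^3}2\Gamma-\eta^2\theta.$$

*Proof.* Let $g=\nabla F(W)$ and $W_\tau=W-\tau g+\sqrt{2\theta/p}\,B_\tau$, where $B$ is an independent standard Brownian motion. Then $W_\eta$ has the law of $W'$. We claim that every $\psi$ with Lipschitz gradient satisfies
$$\theta[S(W_\eta)-S(W)]\ge\mathbb E\psi(W_\eta)-\mathbb E\psi(W)-\frac14\int_0^\eta\mathbb E\|\nabla\psi(W_\tau)-g\|^2\,d\tau.\tag{11}$$
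Mollification approximates both $\psi$ and $\nabla\psi$ uniformly. We may therefore assume that $\psi$ is $C^2$ with bounded Hessian.

Take $U=W_\tau$ and $U'=W_{\tau+h}=U-hg+\xi$. The Gaussian $\xi$ is independent of $(U,g)$, and $\mathbb E\|\xi\|^2=2h\theta$. Define
$$Y=U'-U-h\nabla\psi(U')=\xi-h\big(g+\nabla\psi(U')\big).$$
Conditioning reduces entropy, so
$$\operatorname{Ent}(U')-\operatorname{Ent}(U)=\operatorname{Ent}(U'\mid U)-\operatorname{Ent}(U\mid U')\ge\operatorname{Ent}(\xi)-\operatorname{Ent}(Y).$$
Using $\log x\le x-1$, we obtain
$$S(U')-S(U)\ge-\frac12\log\frac{\mathbb E\|Y\|^2}{2h\theta}\ge\frac{2h\theta-\mathbb E\|Y\|^2}{4h\theta}.$$
Gaussian integration by parts gives $\mathbb E\langle\xi,\nabla\psi(U')\rangle=\frac{2h\theta}p\mathbb E\operatorname{tr}\nabla^2\psi(U')$. Expanding $\|Y\|^2$ now yields
$$\theta[S(U')-S(U)]\ge h\,\mathbb E\Big[\frac\theta p\operatorname{tr}\nabla^2\psi(U')-\frac14\|g+\nabla\psi(U')\|^2\Big].$$
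Sum over a partition of $[0,\eta]$ and let its mesh tend to zero. Subtracting Itô's formula,
$$\mathbb E\psi(W_\eta)-\mathbb E\psi(W)=\int_0^\eta\mathbb E\Big[\frac\theta p\operatorname{tr}\nabla^2\psi(W_\tau)-\langle g,\nabla\psi(W_\tau)\rangle\Big]d\tau,$$
proves (11).

Now choose $\psi(w)=F(w)-\lambda\|w\|^2$ with $\lambda=(\bar F-\theta)/2$. For $\tau\le\eta$, inequality (1) gives
$$\mathbb E\|W_\tau\|^2\le\mathbb E\|W\|^2-4\lambda\tau\le1.$$
Consequently,
$$\mathbb E\psi(W_\eta)-\mathbb E\psi(W)\ge\mathbb EF(W')-\bar F+4\eta\lambda^2,$$
$$\mathbb E\|\nabla\psi(W_\tau)-g\|^2\le2\,\mathbb E\|W_\tau-W\|^2+8\lambda^2\le2\eta^2\Gamma+4\eta\theta+8\lambda^2.$$
Substitute both bounds into (11). ∎

### B.2 Fixed schedules

Draw all noise in advance. At level $k$ of round $t$, the error of $\tilde g$ is $\sigma_kz_{t,k}$, where $z_{t,k}\sim\mathcal N(0,I/p)$. Different rounds have independent noise.

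For a deterministic schedule $(k_0,\dots,k_{N-1})\in\{1,\dots,K\}^N$, put $\theta_t=k_t\mu\le\gamma/4$ and define
$$W_0=w_0,\qquad W_{t+1}=W_t-\eta\nabla F(W_t)-\sqrt{2\eta\theta_t}\,z_{t,k_t}.$$
Write
$$\bar F_t=\mathbb EF(W_t),\quad\Gamma_t=\mathbb E\|\nabla F(W_t)\|^2,\quad\Lambda_t=\mathbb E\|W_t\|^2,\quad S_t=S(W_t).$$
Let $\bar Q_t(k)$ be the mean of the query at $W_t$ and level $k$, so that $\bar Q_t(k_t)=\bar F_t-\bar F_{t+1}-\alpha\eta\Gamma_t$. These quantities satisfy
$$\Lambda_{t+1}\le\Lambda_t-2\eta(\bar F_t-\theta_t),\tag{12}$$
$$\bar F_t^2\le\Gamma_t\Lambda_t,\qquad\Gamma_t\le\Lambda_t,\tag{13}$$
$$\bar Q_t(k)\ge\eta(\Gamma_t/4-k\mu),\tag{14}$$
$$\bar Q_t(k)\le\bar Q_t(k+1)+\eta\mu\quad(k<K).\tag{15}$$

Inequality (12) follows from (1). The first part of (13) uses convexity and Cauchy–Schwarz, and the second uses smoothness. Inequality (14) uses smoothness and $1-\eta/2-\alpha\ge1/4$. For (15), the next iterate at level $k+1$ has the law of the one at level $k$ plus independent centered noise of second moment $2\eta\mu$. By smoothness, this raises the mean of $F$ by at most $\eta\mu$.

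### B.3 All schedules at once

The map $w\mapsto w-\eta\nabla F(w)$ is nonexpansive, and $\sum_t2\eta\theta_t\le1$. Hence $W_t$ is a $p^{-1/2}$-Lipschitz function of the standard Gaussian vector $(\sqrt p\,z_{j,k_j})_{j<t}$. So $F(W_t)$ and $\|\nabla F(W_t)\|^2$ are $(2G/\sqrt p)$-Lipschitz functions of that vector. The remaining term in the query is $\alpha\sqrt{2\eta\theta_t}\langle\nabla F(W_t),z_{t,k_t}\rangle$. It is conditionally a centered Gaussian of variance at most $G^2/p$.

By Lemma 2, each of these variables is within $\eta\mu/4$ of its mean, except with probability $2\exp(-\Omega(p/(G^2\kappa^6)))$. Over all rounds and schedules there are $O(NK^N)=\exp(O(\kappa^2\log\kappa))$ such variables.

Except with probability $NKe^{-p/2}$, every $\|z_{t,k}\|$ is at most $2$, and then $\eta\|\tilde g\|\le1+G$. Since $n\ge n_0=G\kappa\sqrt{p/\rho}$, each test noise then has standard deviation $O((1+G)\sqrt{\kappa/p})$. Its magnitude exceeds $\eta\mu$ with probability at most $2\exp(-\Omega(p/((1+G)^2\kappa^7)))$.

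By the assumption on $p$, all these bounds hold together with probability at least $1-e^{-\kappa}$. Fix such an outcome.

The actual iterates equal the $W_t$ of the schedule of accepted levels. From now on, we evaluate the deterministic functions $\bar F_t,\Gamma_t,\Lambda_t,S_t,\bar Q_t$ at that schedule, without conditioning on its selection. Then $|F(w_t)-\bar F_t|\le\eta\mu$, and
$$\text{acceptance}\ \Rightarrow\ Q>0\text{ and }\bar Q_t(k)\ge0,\qquad\text{rejection}\ \Rightarrow\ \bar Q_t(k)<4\eta\mu.\tag{16}$$

By convexity, $Q>0$ forces $\langle\nabla F(w_t),\tilde g\rangle>0$. So every accepted step satisfies the classical Armijo condition. Both $F(w_t)$ and $\bar F_t$ are nonincreasing.

### B.4 The number of rounds

For now, ignore the budget check in step 1. Call a round *active* if it is reached and $F(w_t)>\gamma$. The active rounds form an initial segment. In each of them,
$$\bar F_t\ge3\gamma/4,\qquad\bar F_t-\theta_t\ge2\bar F_t/3\ge\gamma/2.$$

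By induction and (12), $\Lambda_t\le1$ in every active round. Then (13) gives $\Gamma_t\ge225\mu$, and (14) gives $\bar Q_t(1)\ge55\eta\mu$. By (16), some level is accepted. Inequality (12) then gives $\Lambda_{t+1}\le\Lambda_t-\kappa^{-2}$.

Thus there are $m\le\kappa^2<N$ active rounds, and $F(w_m)\le\gamma$.

### B.5 The budget

Round $t$ uses precision $\sigma_{k_t}^{-2}=\eta/(2\theta_t)$. For round $0$ this is at most $200\kappa$.

For $1\le t\le m$, the last Gaussian increment bounds $S_t$ from below, and $\Lambda_t\le1$ bounds it from above:
$$-\tfrac12\log(200\kappa^3)\le S_t\le0.\tag{17}$$
For $1\le t<m$, Lemma 4 gives
$$\theta_t(S_{t+1}-S_t)\ge-(\bar F_t-\bar F_{t+1})+\tfrac29\eta\bar F_t^2-\tfrac12\eta^3\Gamma_t-\eta^2\theta_t.\tag{18}$$

*Suppose $k_t<K$.* Level $k_t+1$ was rejected, so (15) and (16) give $\bar Q_t(k_t)<5\eta\mu$. By (14), $\Gamma_t\le4(\theta_t+5\mu)\le24\theta_t$. Since $5\mu\le\bar F_t^2/45$, we get
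$$\bar F_t-\bar F_{t+1}\le\tfrac1{45}\eta\bar F_t^2+24\alpha\eta\theta_t,\qquad\tfrac12\eta^3\Gamma_t\le6\eta^2\theta_t.$$

*Suppose $k_t=K$.* Then $\theta_t=1/(4\kappa)$. By (13), $\Gamma_t\le1$, so $\frac12\eta^3\Gamma_t\le2\eta^2\theta_t$.

In both cases, (18) and $\bar F_t\ge\bar F_{t+1}$ imply
$$\frac{\eta\bar F_t^2}{5\theta_t}\le S_{t+1}-S_t+4\kappa(\bar F_t-\bar F_{t+1})+24\alpha\eta+7\eta^2.\tag{19}$$

For $j\ge0$, let $I_j$ be the set of $t\in[1,m)$ with $2^{j-1}\gamma<\bar F_t\le2^j\gamma$. These sets are intervals, and they cover $[1,m)$. Sum (19) over $I_j$, using (17) and $m\le\kappa^2$:
$$\frac{4^{j-1}}{5\kappa^2}\sum_{t\in I_j}\frac\eta{\theta_t}\le\frac12\log(200\kappa^3)+2^{j+2}+24\alpha\kappa+7.$$
Dividing by $4^{j-1}$ and summing over $j$ shows that the active rounds use precision $O(\kappa^2(\log\kappa+\alpha\kappa))$.

By (2), a budget of $\rho/2$ provides precision $(n/n_0)^2\kappa^2$, which suffices for large $C$. So the budget check does not stop the algorithm before it reaches $w_m$. Later steps cannot increase $F$. ∎

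## Appendix C. Proof of Theorem 3

**(a)** Apply the proof of Lemma 3 to each round separately, conditionally on the past, and take a union bound. Except with probability $2e^{-cp}$, every round satisfies $b_t^{-2}\le4P_t$ and $\|\xi_t^\parallel\|\le b_t$.

Suppose that such a run succeeds and is Armijo with slack $\gamma$. Section A.2 applies, and we use the notation of Section A.3. By (5), $U:=\sum_{t<T}\eta_t\|\tilde g_t\|^2\le2X/\alpha$. Also,
$$X<\sum_{t<T}\eta_t\|\tilde g_t\|\le\sqrt{\tau_TU},$$
so $\tau_T\ge\alpha X/2$.

Projecting $\tilde g_t$ onto $E_t^\perp$ gives $b_t\le\|\tilde g_t\|$. Projecting onto $E_t$ gives $\|\nabla_t\|\le\|\tilde g_t\|+b_t\le2\|\tilde g_t\|$. Since $\phi$ is convex and the $y$-part of $F$ is quadratic,
$$F(w_{t+1})\ge F(w_t)-2\eta_t\|\tilde g_t\|^2+v_t^2/2.$$
Summing gives $V_T\le2Z+4U\le9X/\alpha$. Hence $\Sigma\ge\tau_T^2/V_T\ge\alpha^3\kappa/360$, which contradicts (6) for small $c$.

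**(b)** Run at most $\lceil2\kappa\rceil$ rounds, each with one call, using $\sigma=\gamma/(16R)$ and $\eta=1/(2L)$. Stop before stepping if $\|\tilde g_t\|\le\gamma/(2R)$. The total precision is at most $768\kappa(R/\gamma)^2$, so (2) and Lemma 1 give privacy.

With the stated probability, every gradient error has norm at most $\gamma/(8R)$. For each step taken, this is at most $\|\tilde g_t\|/4$. Therefore
$$\langle\nabla F(w_t),\tilde g_t\rangle\ge\tfrac34\|\tilde g_t\|^2,\qquad\|\nabla F(w_t)\|\ge\tfrac34\|\tilde g_t\|.$$
By smoothness, $F$ decreases by at least $\frac\eta2\|\tilde g_t\|^2$, which is the Armijo condition.

Suppose that $w_t$ has excess risk above $\gamma$ and $\|w_t-w^*\|\le R$. Then $\|\nabla F(w_t)\|>\gamma/R$, so the method does not stop. By (1),
$$\|w_{t+1}-w^*\|^2-\|w_t-w^*\|^2\le-\tfrac74\eta\gamma-2\eta^2\|\nabla F(w_t)\|^2+\eta^2\|\tilde g_t\|^2\le-\frac{7\gamma}{8L}.$$
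The squared distance starts at most $R^2$, so this cannot happen in all of the first $\lceil2\kappa\rceil$ rounds. ∎

## Appendix D. Proof of Corollary 1

Let $q$ be the sampling ratio. At an integer order $a\ge2$, the subsampling bound used in [1] charges each gradient at least
$$\frac1{a-1}\log\mathbb E\,e^{J(J-1)\rho_{grad}}\ge aq^2\rho_{grad},\qquad J\sim\operatorname{Binomial}(a,q),$$
by Jensen's inequality. At some order $a$, the total charge is at most $\epsilon-\log(1/\delta)/(a-1)$. Whichever order this is,
$$\sum q^2\rho_{grad}\le\frac\epsilon a-\frac{\log(1/\delta)}{a^2}\le\frac\rho4.$$
Since $\rho_{grad}$ never decreases, the numbers of gradients and tests are bounded independently of $p$.

With probability tending to one, every batch $B$ has size in $[qn/2,2qn]$. Stop the run at the first exception. All examples are identical, so each noisy gradient is a gradient call with budget $\rho_{grad}|B|^2/n^2\le4q^2\rho_{grad}$. The averaging after a failed search forms a convex combination. The stopped algorithm is thus a method with budget $\rho$, and it makes at most $cp$ calls for large $p$.

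The tests draw boundedly many noise variables, each of scale $O(1/n)$. With probability tending to one, their magnitudes sum to at most $\gamma/\sqrt\kappa$. By induction, every accepted iterate then satisfies $\min\{F(w_t),C_{obj}\}\le4.75\gamma<C_{obj}$, so objective clipping is inactive there.

The run is therefore $\alpha$-Armijo in the noisy-norm form with slack $\gamma/\sqrt\kappa$, and Theorem 1 applies. ∎
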